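# Gaussian Process Bandits with Hölder Kernels: Exact Regret Rates and Application to Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case Bayesian regret of Gaussian process optimisation on $[0,1]^D$ when the kernel is only assumed to be $\alpha$-Hölder. For $T$ exact evaluations, Grünewälder, Audibert, Opper and Shawe-Taylor (2010) placed the optimal simple regret between $T^{-\alpha/2D}/\sqrt{\log T}$ and $T^{-\alpha/2D}\sqrt{\log T}$. We close this gap. With $p=2D/\alpha$, the answer is $T^{-1/p}\,p/\sqrt{p+\log T}$, up to universal constants, for all $T$, $D$ and $\alpha$.

The optimal policy is a tree search that discards cells which may still contain the maximum. Log-concavity of the posterior makes this cheaper, by a factor of $\log T$, than smoothness alone would suggest. The same principle gives the exact orders of the simple and cumulative regrets under Gaussian noise.

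As an application, we show that the worst Bayesian regret of a $K$-armed bandit over all log-concave priors, with arbitrary correlations, is of order $\sqrt{KT/\log K}$. Over unrestricted priors it is of order $\sqrt{KT}$.

## 1 Introduction

We begin with the bandit problem and the bounds known for it. We then explain the idea behind our policies and state the results.

### 1.1 Context

**Gaussian process bandits.** A function $f$ on $[0,1]^D$ is drawn from a known Gaussian process (GP). At each time $t\le T$, a policy uses its past observations to choose a point $x_t$, and observes $f(x_t)+\epsilon_t$. The $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables, and we call the evaluations *exact* when $\sigma=0$. At the end, the policy recommends one of the evaluated points, $\hat x$.

**Measure of performance.** The simple and cumulative regrets are

$$r_T=\sup f-f(\hat x),\qquad R_T=\sum_{t=1}^T\big(\sup f-f(x_t)\big).$$

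Expectations are taken over $f$, the noise and the policy. For a class of priors, we define

$$r_T^*=\sup_{\text{prior}}\ \inf_{\text{policy}}\mathbb E\,r_T,\qquad R_T^*=\sup_{\text{prior}}\ \inf_{\text{policy}}\mathbb E\,R_T .$$

These are the best guarantees that hold for the Bayes-optimal policy throughout the class.

### 1.2 Earlier regret bounds

**Exact evaluations.** Grünewälder et al. (2010) studied $r_T^*$ for GPs with a Lipschitz mean and a kernel satisfying $|k(x,x)-k(x,y)|\le L_k\|x-y\|_\infty^\alpha$. For fixed $D$ and $\alpha$, they showed that a uniform grid has regret $O(T^{-\alpha/2D}\sqrt{\log T})$. They also constructed priors on which every policy has regret $\Omega(T^{-\alpha/2D}/\sqrt{\log T})$.

Wüthrich et al. (2021) later bounded the regret relative to the expected maximum on very large domains. Grosse et al. (2022) analysed optimistic tree search on GP samples up to logarithmic factors. To our knowledge, the gap of $\log T$ has remained open.

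**Noisy evaluations.** The bounds of Srinivas et al. (2010) depend on the information gain of the kernel. Under a Hölder assumption alone, one can use algorithms for bandits in metric spaces (Kleinberg et al., 2008; Bubeck et al., 2011) or the GP tree search of Shekhar and Javidi (2018). With $p=2D/\alpha$, these give simple regret $T^{-1/(p+2)}$ and cumulative regret $T^{(p+1)/(p+2)}$, each multiplied by a positive power of $\log T$.

**Particular priors.** Faster rates are known for specific processes, including Brownian motion (Grill et al., 2018; Wang et al., 2020) and smooth stationary GPs (Scarlett, 2018; Iwazaki, 2025). These rates are not uniform over the Hölder class, whose hardest member may depend on $T$.

### 1.3 A log-concavity approach

A search based on confidence intervals keeps a cell until the cell is almost certainly suboptimal. Its guarantee is therefore set by the largest oscillation of $f$ within a cell, which is where the factor $\sqrt{\log T}$ comes from.

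We discard cells much earlier. Among $m$ candidate cells, one has probability at most $1/m$ of beating all the others. We show that, under a log-concave posterior, a cell which wins this rarely also wins by little. Its expected margin, given that it wins, is of the order of the oscillation divided by $\log m$. A constant fraction of the candidates can thus be removed cheaply, and the evaluations saved pay for refining the others.

Our trees with bounded oscillations are in the spirit of Coquelin and Munos (2007) and Bubeck et al. (2011). Shrinking the candidate set while raising the accuracy is the schedule of median elimination (Even-Dar et al., 2006). The existence of many near-maxima of Gaussian fields was studied, for other purposes, by Ding et al. (2015). Our lower bounds use independent Gaussian bumps, following Grünewälder et al. (2010).

**Assumptions.** Let $D\ge1$, $0<\alpha\le2$, $L>0$ and $p=2D/\alpha$, so that $p\ge D\ge 1$. We consider all GPs on $[0,1]^D$ with continuous mean and sample paths such that

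$$\operatorname{Var}\big(f(x)-f(y)\big)\le L^2\|x-y\|_\infty^\alpha .\tag{1}$$

The kernel condition of Grünewälder et al. implies (1) with $L^2=2L_k$. Our hard priors have zero mean and constant variance, in which case the two conditions coincide. Theorems 1 and 2 therefore also hold for their class.

**Main results.** We write $a\asymp b$ when $a/b$ lies between two positive constants.

**Theorem 1 (exact evaluations).** For all $T\ge1$, with universal constants,

$$\boxed{\,r_T^*\asymp L\,T^{-1/p}\,\frac{p}{\sqrt{p+\log T}}\,}$$

**Theorem 2 (noisy evaluations).** Fix $D,\alpha,L$ and $\sigma>0$. For all large $T$, with constants depending only on these parameters,

$$\boxed{\,r_T^*\asymp\frac{(T\log T)^{-1/(p+2)}}{\sqrt{\log T}},\qquad R_T^*\asymp\frac{T^{(p+1)/(p+2)}}{\sqrt{\log T}}\,}$$

**Theorem 3 (finitely many arms).** Consider $K$ arms, $\sigma=1$, and the class of all log-concave priors on $[0,1]^K$. If $K$ exceeds a universal constant and $T\ge32K\log K$, then, with universal constants,

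$$\boxed{\,R_T^*\asymp\sqrt{KT/\log K}\,}$$

### 1.4 Outline of this paper

Section 2 describes the policies on a finite tree and reduces the GP problem to that setting. Section 3 bounds the cost of discarding one cell. Section 4 derives the upper and lower bounds of Theorems 1 and 2. Section 5 proves Theorem 3 and discusses the results.

Throughout, $c$ and $C$ denote positive universal constants whose values may change, and $N_0$ is a sufficiently large universal constant. After dividing $f$ and $\sigma$ by $L$, we may assume $L=1$.

## 2 The algorithms

This section defines the tree problem, lists the standard results we use, and gives one algorithm for each observation model.

### 2.1 Smooth trees with a log-concave prior

#### 2.1.1 Definition

A finite measure $\nu$ on $\mathbb R^n$ is *log-concave* if

$$\nu(E)\ge\nu(E_0)^{1-\lambda}\nu(E_1)^\lambda$$

for all $\lambda\in(0,1)$ and all Borel sets with $E\supseteq(1-\lambda)E_0+\lambda E_1$. We write $\operatorname{osc}_Qf=\max_Qf-\min_Qf$.

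Take integers $N\ge N_0$ and $1\le B\le N^{1/4}$, and reals $0<\omega\le\Delta$. Set

$$J=\lceil2\log_2\log N\rceil,\qquad\delta_k=\omega2^{-k}\quad(k\in\mathbb Z).$$

Since $N_0$ is large, $8^J\le N^{1/4}$, and hence

$$N8^{-J}/B\ge\sqrt N.\tag{2}$$

A *smooth tree problem* consists of a finite set $\mathcal X$ of leaves, partitions $\mathcal P_0,\dots,\mathcal P_J$ of $\mathcal X$ into cells, and a known prior on $f\in\mathbb R^{\mathcal X}$. We require the following.

- $\mathcal P_0$ has at most $N$ cells, and $\mathcal P_J$ consists of singletons.
- For $j<J$, each cell of $\mathcal P_j$ is a union of at most $B$ cells of $\mathcal P_{j+1}$, its children.
- Almost surely, $\operatorname{osc}_{\mathcal X}f\le\Delta$, and $\operatorname{osc}_Qf\le\delta_j$ for every $j$ and $Q\in\mathcal P_j$.
- The prior is log-concave.

#### 2.1.2 Basic notations

Each cell has one fixed leaf, called its *probe*. The algorithms maintain disjoint active cells $Q_1,\dots,Q_m$, starting with all of $\mathcal P_0$. Let $X_i$ be the value of $f$ at the probe of $Q_i$, and put

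$$X^*=\max_iX_i,\qquad Y_i=\max_{Q_i}f-\max_{l\ne i}\max_{Q_l}f .$$

These quantities always refer to the current active cells. The events $\{Y_i>0\}$ are disjoint.

Discarding $Q_i$ lowers the maximum over active leaves by $(Y_i)_+$, which we call the *loss* of the discard. The sum $\Lambda$ of all losses equals $\max_{\mathcal X}f$ minus the maximum over the leaves that are active at the end.

### 2.2 Theoretical background

**Log-concavity** (Prékopa, 1973; Borell, 1975). Gaussian measures are log-concave. The property is preserved by linear images, by conditioning on the values of linear functionals, and by multiplication with a bounded log-concave function, such as the indicator of a convex set. Every posterior in a smooth tree problem is therefore log-concave, with or without noise.

**Concentration** (Bakry and Émery, 1985; Bobkov and Ledoux, 2000). Suppose that the law of $X\in\mathbb R^m$ is proportional to $e^{-\|x-y\|_2^2/2\tau^2}\nu(dx)$, with $\nu$ log-concave. Then every $1$-Lipschitz function $F$ satisfies

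$$\mathbb E\,e^{\lambda(F(X)-\mathbb EF(X))}\le e^{\lambda^2\tau^2/2}\quad(\lambda\in\mathbb R),\qquad\operatorname{Var}F(X)\le\tau^2.\tag{3}$$

**Oscillations of a GP.** Let $Z$ be a centred GP satisfying (1), let $Q$ be a cube of side $a$, and put $s=a^{\alpha/2}$. In the canonical metric, $Q$ has diameter at most $s$, and it is covered by $(2s/\varepsilon)^p$ balls of any radius $\varepsilon\le s$. Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007, Chapters 1 and 2) give

$$\mathbb P\big(\operatorname{osc}_QZ>s(C\sqrt p+t)\big)\le e^{-t^2/2}\qquad(t\ge0).\tag{4}$$

For any $n$ cubes of side $a$, it follows that

$$\mathbb E\max_Q\operatorname{osc}_QZ\le Cs\big(\sqrt p+\sqrt{\log n}\big).\tag{5}$$

**Gaussian tails.** For $x\ge0$, the standard normal density $\varphi$ and upper tail $\bar\Phi$ satisfy

$$\bar\Phi(x)\le\tfrac12e^{-x^2/2},\qquad\varphi(x)/\bar\Phi(x)\le1+x.\tag{6}$$

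### 2.3 Description of the algorithms

#### 2.3.1 Exact evaluations

**Algorithm 1.** For stages $j=0,\dots,J$:

1. Evaluate the probe of every active cell.
2. If $j=J$, recommend the best evaluated leaf and stop.
3. While more than $m_j=\lfloor N2^{-j-1}/B\rfloor$ cells are active, discard the cell with the smallest posterior probability of $\{Y_i>0\}$.
4. Replace the active cells by their children.

#### 2.3.2 Noisy evaluations

With noise, a cell is tested before it is discarded. We also run preliminary stages, with negative indices, which improve the accuracy without splitting cells. Set

$$k_0=1+\lceil\log_2(\Delta/\omega)\rceil,\qquad n_k=\lceil\sigma^2/\delta_k^2\rceil,\qquad
H_k=\begin{cases}4|k|N\delta_k,&k<0,\\ N8^{-k-1}\delta_k/B,&k\ge0.\end{cases}$$

In the following definitions, probabilities and expectations refer to the current posterior, and they are recomputed after each test. During stage $k$, let

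$$\gamma_i=X^*-X_i+\delta_k,\qquad g_i=\mathbb E\gamma_i .$$

A *test* of $Q_i$ makes $n_k$ new evaluations of its probe. Let $A_i$ be the event that their average is at most $\mathbb EX_i+4\delta_k$, where the threshold is computed before the test. Let

$$w_i=\mathbb P(A_i,\ Y_i>0).$$

**Algorithm 2.** For stages $k=-k_0,\dots,J$:

1. Evaluate the probe of every active cell $n_k$ times.
2. If $k=J$, recommend the active leaf with the largest posterior mean and stop.
3. While $\sum_ig_i>H_k$: among the cells with $g_i\ge H_k/(2N)$, test one with the smallest $w_i$, and discard it if $A_i$ occurs.
4. If $k\ge0$, replace the active cells by their children.

For the cumulative regret, we interrupt the algorithm at time $T$. If it stops earlier, we play its recommendation in all remaining rounds.

### 2.4 Application to Gaussian processes

**Lemma 4.** Let $N=\ell^D\ge N_0$, with $\ell$ an integer and $8^p\le N^{1/4}$. For every GP in our class, there are a finite family of points $\mathcal X$ and an event $\Omega$ with the following properties. Conditionally on $\Omega$, the restriction of $f$ to $\mathcal X$ is a smooth tree problem with

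$$B\le8^p,\qquad\omega=CN^{-1/p}\sqrt{\log N},\qquad\Delta=N^{1/p}\omega .$$

Moreover, every random point $x\in\mathcal X$ satisfies

$$\mathbb E[\sup f-f(x)]\le\mathbb E\big[\max_{\mathcal X}f-f(x)\mid\Omega\big]+C\omega/\log N.\tag{7}$$

*Proof.* Let $\mu$ be the mean of $f$, and put $Z=f-\mu$ and $s=N^{-1/p}$.

*The tree.* Let $b=\lceil4^{2/\alpha}\rceil$ and $B=b^D\le8^p$. Level $j$ is the grid of $NB^j$ closed cubes of side $(\ell b^j)^{-1}$. Their scale in (4) is at most $s4^{-j}$. In each cube of level $J$, choose a maximiser of $\mu$. These points form $\mathcal X_0$, with one label per cube even when two points coincide. Each cube of level $j$ defines the cell of all points chosen in its subcubes.

Since $p\le\log N$, inequality (5) gives

$$\mathbb E\big[\sup f-\max_{\mathcal X_0}f\big]\le Cs4^{-J}\sqrt{(1+J)\log N}\le Cs/\sqrt{\log N}.\tag{8}$$

*The event.* For a large universal constant $C_1$, let $\varepsilon(Q)=C_1s2^{-j}\sqrt{\log N}$ for cells of level $j$, and let $\varepsilon(\mathcal X_0)=C_1\sqrt{\log N}$. Let $\Omega$ be the event that $\operatorname{osc}_QZ\le\varepsilon(Q)$ for all these sets. By (4),

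$$\mathbb P(\Omega^c)\le N^{-C_1^2/8}+\sum_{j\ge0}N^{1+j-C_1^24^j/8}\le N^{-4}.$$

The event $\Omega$ is convex in the values of $f$ on $\mathcal X_0$. The law of these values given $\Omega$ is therefore log-concave.

*The mean.* Delete a point $x$ if $\mu(x)<\max_Q\mu-\varepsilon(Q)$ for one of the above sets $Q$ containing it. Let $\mathcal X$ consist of the remaining points, and restrict the cells to $\mathcal X$, dropping any that become empty. On $\Omega$, no maximiser of $f$ over $\mathcal X_0$ is deleted, and $\operatorname{osc}_{Q\cap\mathcal X}f\le2\varepsilon(Q)$. This gives a smooth tree problem with $\omega=2C_1s\sqrt{\log N}$ and $\Delta=2C_1\sqrt{\log N}$.

*The complement of $\Omega$.* For $x\in\mathcal X$ we always have

$$\max_{\mathcal X_0}f-f(x)\le\varepsilon(\mathcal X_0)+\operatorname{osc}_{[0,1]^D}Z .$$

By (4), the right side has $L^2$ norm at most $C\sqrt{\log N}$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $CN^{-2}\sqrt{\log N}\le C\omega/N$ to the expectation. Together with (8), this proves (7). ∎

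On a GP, we run the algorithms with the prior conditioned on $\Omega$. If the observations are impossible under that prior, the policy continues arbitrarily within $\mathcal X$.

## 3 The cost of discarding a cell

We first prove an inequality for log-concave measures, and then apply it to each algorithm.

### 3.1 Rare winners have small margins

**Lemma 5.** Let $\nu$ be a finite log-concave measure on $\mathbb R^{\mathcal X}$. Let $Q,Q'\subset\mathcal X$ be non-empty, and put $Y(f)=\max_Qf-\max_{Q'}f$. For $a>0$, set

$$w=\nu(Y>0),\qquad q=\nu\big(\min_Qf\ge\max_{Q'}f-a\big).$$

If $w<q$, then

$$\boxed{\int Y_+\,d\nu\le\frac{a\,w}{\log(q/w)}}$$

where the right side is $0$ if $w=0$.

*Proof.* Assume $w>0$. Fix $t>0$ and put $\lambda=t/(t+a)$. Take $f_0$ with $Y(f_0)>t$, take $f_1$ in the event defining $q$, and let $h=(1-\lambda)f_0+\lambda f_1$.

Evaluating $h$ at a maximiser of $f_0$ on $Q$ gives

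$$\max_Qh\ge(1-\lambda)\max_Qf_0+\lambda\min_Qf_1 .$$

Convexity of the maximum gives

$$\max_{Q'}h\le(1-\lambda)\max_{Q'}f_0+\lambda\max_{Q'}f_1 .$$

Hence $Y(h)>(1-\lambda)t-\lambda a=0$. By log-concavity, $w\ge\nu(Y>t)^{1-\lambda}q^\lambda$, which rearranges to

$$\nu(Y>t)\le w\,(w/q)^{t/a}.$$

Integrating over $t>0$ completes the proof. ∎

In the rest of this section, all probabilities are conditional on the history. There are $m\ge2$ active cells, and $\delta$ denotes the value of $\delta_k$ at the current stage. Each active cell has oscillation at most $\delta$.

### 3.2 Exact evaluations

**Lemma 6.** A discard made by Algorithm 1 has expected loss at most $3\delta/(m\log m)$.

*Proof.* All the $X_l$ are known. By disjointness, the chosen cell satisfies $\mathbb P(Y_i>0)\le1/m$.

If $X_i\le X^*-\delta$, then $Y_i\le0$ and there is no loss. Otherwise $\min_{Q_i}f\ge X^*-2\delta$, while every active leaf has value at most $X^*+\delta$. Apply Lemma 5 with $Q'$ the union of the other active cells, $a=3\delta$ and $q=1$. The claim follows because $w/\log(1/w)$ is increasing on $(0,1)$. ∎

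### 3.3 Noisy evaluations

**Lemma 7.** Before any test of Algorithm 2, the following hold.

**(a)** For every $i$, $\ \mathbb P(A_i)\ge7/8$ and $\mathbb E[\gamma_i\mathbf 1_{A_i}]\ge3g_i/8$.

**(b)** If $w_i<3/4$, then

$$\mathbb E\big[(Y_i)_+\mathbf 1_{A_i}\big]\le\frac{6g_iw_i}{\log(3/(4w_i))}.$$

**(c)** For every $\kappa\ge0$,

$$\sum_{i:\,g_i\ge\kappa\delta}g_iw_i\le e^{16}\,\delta\,e^{-\kappa}.$$

*Proof.* Put $\tau=\sigma/\sqrt{n_k}\le\delta$. Step 1 of the stage contributes to the likelihood a factor proportional to $\exp(-\sum_i(X_i-\bar y_i)^2/2\tau^2)$, where the $\bar y_i$ are the sample averages. The product of the prior and all other likelihood factors is log-concave, and so is its image under $f\mapsto(X_1,\dots,X_m)$. Thus (3) applies to this vector.

The functions $X_i$ and $X^*$ are $1$-Lipschitz in the vector, and $\gamma_i$ is $\sqrt2$-Lipschitz. The average observed in a test of $Q_i$ is $X_i+\tau\zeta$, where $\zeta$ is standard normal and independent of $f$. None of the claims depends on how different tests are coupled, so we use the same $\zeta$ for every $i$.

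(a) We have $\operatorname{Var}(X_i+\tau\zeta)\le2\delta^2$, so Chebyshev's inequality gives $\mathbb P(A_i^c)\le1/8$. Also $\operatorname{Var}\gamma_i\le2\delta^2$ and $g_i\ge\delta$. By Cauchy–Schwarz,

$$\mathbb E[\gamma_i\mathbf 1_{A_i}]=g_i\mathbb P(A_i)-\mathbb E[(\gamma_i-g_i)\mathbf 1_{A_i^c}]\ge\tfrac78g_i-\tfrac12\delta\ge\tfrac38g_i .$$

(b) Let $\nu$ be the posterior multiplied by

$$\mathbb P(A_i\mid f)=\bar\Phi\big((X_i-\mathbb EX_i-4\delta)/\tau\big).$$

This function of $f$ is log-concave, so $\nu$ is log-concave. Moreover $\nu(Y_i>0)=w_i$.

With $Q'$ the union of the other active cells, we have $\max_{Q'}f-\min_{Q_i}f\le\gamma_i+\delta$. Chebyshev's inequality gives $\mathbb P(\gamma_i>g_i+4\delta)\le1/8$. Lemma 5 therefore applies with $a=g_i+5\delta\le6g_i$ and $q\ge3/4$.

(c) On $\{Y_i>0\}$ we have $X_i\ge X^*-\delta$. On $A_i$ we have $\mathbb EX_i\ge X_i+\tau\zeta-4\delta$. When both events occur,

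$$g_i=\mathbb EX^*-\mathbb EX_i+\delta\le V:=\mathbb EX^*-X^*-\tau\zeta+6\delta .$$

The variable $V$ does not depend on $i$, and the events $\{Y_i>0\}$ are disjoint. The sum in (c) is therefore at most

$$\mathbb E\big[V\mathbf 1_{\{V\ge\kappa\delta\}}\big]\le\delta e^{-\kappa}\,\mathbb Ee^{2V/\delta}\le\delta e^{-\kappa}e^{2+2+12}.$$

The last step uses (3) and the independence of $\zeta$. ∎

## 4 Regret bounds

We sum the losses of Section 3 to obtain upper bounds on trees. We then prove the lower bounds and choose the parameters.

### 4.1 Upper bound for exact evaluations

**Proposition 8.** On a smooth tree problem, Algorithm 1 makes at most $2N$ evaluations, and its expected simple regret is at most $12\,\omega\log(4B)/\log N$.

*Proof.* Stage $j$ starts with at most $N2^{-j}$ cells, which gives the number of evaluations. All remaining leaves are evaluated at stage $J$, so the regret is at most $\Lambda$.

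For $j<J$, inequality (2) implies $m_j\ge\sqrt N$ and $m_j\ge N2^{-j-2}/B$. By Lemma 6, the expected loss in stage $j$ is at most

$$\sum_{m_j<m\le N2^{-j}}\frac{3\delta_j}{m\log m}\le\frac{6\delta_j\log(4B)}{\log N}.$$

Finally, $\sum_{j\ge0}\delta_j=2\omega$. ∎

### 4.2 Upper bounds for noisy evaluations

**Proposition 9.** On a smooth tree problem, Algorithm 2 has the following properties.

**(a)** With probability at least $1-(k_0+J)e^{-\sqrt N/4}$, it stops within $CN(k_0+\sigma^2/\omega^2)$ evaluations.

**(b)** When run to completion, its expected simple regret is at most $CB\omega/\log N$.

**(c)** For every $T$,

$$\mathbb ER_T\le CB\left(\frac{T\omega}{\log N}+\frac{N\sigma^2}{\omega}+N\Delta k_0\right).$$

*Proof.* We analyse the complete run. Interrupting it at time $T$ does not change its first $T$ evaluations.

*Number of evaluations.* Since $g_i\ge\delta_k$, Step 3 ends with at most $H_k/\delta_k$ cells. Stage $k$ therefore starts with at most $N_k=N8^{-\max(k,0)}$ cells. By (2), $N_k\ge\sqrt N$, and

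$$H_k\ge\sqrt N\,\delta_k\qquad(k<J).\tag{9}$$

In particular, no test is made when a single cell remains. Whenever $\sum_ig_i>H_k$, the cells with $g_i<H_k/(2N)$ contribute less than $H_k/2$ to this sum. The cells eligible for a test thus contribute more than $H_k/2$, and Step 3 is well defined.

By Lemma 7(a), each test leads to a discard with conditional probability at least $7/8$. Hence every stage ends almost surely. If stage $k$ has more than $n=\lfloor2N_k\rfloor$ tests, at most $n/2$ of the first $n$ led to a discard. By the Azuma–Hoeffding inequality, this has probability at most $e^{-9n/32}\le e^{-\sqrt N/4}$.

If this happens at no stage, the number of evaluations is at most

$$3\sum_kN_kn_k\le CN(k_0+\sigma^2/\omega^2).$$

This proves (a).

*A potential.* Let $\Psi=\sum_i\gamma_i\ge0$, and let $\Psi_k$ be its value at the start of stage $k$. When Step 3 of stage $k$ ends, the posterior mean of $\Psi$ is at most $H_k$. We claim that

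$$\mathbb E\Psi_k\le64BH_k.\tag{10}$$

There are three cases.

- For $k=-k_0$, we have $\delta_k\ge\Delta$, so $\Psi_k\le2N\delta_k\le H_k$.
- For $-k_0<k\le0$, no cell has just been split, so $\mathbb E\Psi_k\le H_{k-1}$. This is at most $4H_k$ if $k<0$, and equals $64BH_0$ if $k=0$.
- For $k\ge1$, the probe values of a child and its parent differ by at most $\delta_{k-1}$. The $\gamma$ of a child is thus at most three times that of its parent. Hence $\mathbb E\Psi_k\le3BH_{k-1}=48BH_k$.

Within Step 3, $\Psi$ changes only through discards. Discarding $Q_i$ cannot increase $X^*$, so it lowers $\Psi$ by at least $\gamma_i$. Let $G_k$ be the sum, over the tests of stage $k$, of the value $g_i$ of the tested cell. Lemma 7(a) and (10) give

$$\mathbb EG_k\le\tfrac83\mathbb E\Psi_k\le CBH_k.\tag{11}$$

*Losses.* Apply Lemma 7(c) with $\kappa=H_k/(2N\delta_k)$. The eligible cells have total $g_i$ above $H_k/2$, and the tested cell has the smallest $w_i$ among them. It therefore satisfies

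$$w_i\le\frac{2e^{16}\delta_ke^{-\kappa}}{H_k}\le\frac{C\omega2^{-|k|}}{H_k}.$$

For $k<0$, the second inequality uses $\kappa=2|k|$.

The first inequality and (9) also give $w_i\le C/\sqrt N$. Since $N\ge N_0$, we have $\log(3/(4w_i))\ge\frac13\log N$. By Lemma 7(b), the conditional expected loss of the test is at most

$$\frac{C\omega2^{-|k|}}{H_k\log N}\,g_i .$$

Summing over tests and stages and using (11), we obtain

$$\mathbb E\Lambda\le CB\omega/\log N.\tag{12}$$

*Simple regret.* At stage $J$ the cells are singletons. Conditionally on the history, (3) gives

$$\mathbb EX^*-\max_i\mathbb EX_i\le\mathbb E\max_i(X_i-\mathbb EX_i)\le\delta_J\sqrt{2\log N}\le C\omega/\log N .$$

Together with (12), this proves (b).

*Cumulative regret.* An evaluation of the probe of $Q_i$ has regret at most $\Lambda+\gamma_i$. By (12) and (b), the terms $\Lambda$ in the first $T$ rounds and the plays of the recommendation contribute at most $CBT\omega/\log N$ in expectation. By (10) and (11), the terms $\gamma_i$ contribute at most

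$$\sum_kn_k(\mathbb E\Psi_k+\mathbb EG_k)\le CB\sum_k\Big(1+\frac{\sigma^2}{\delta_k^2}\Big)H_k\le CB\Big(N\Delta k_0+\frac{N\sigma^2}{\omega}\Big),$$

where we used $\delta_{-k_0}\le4\Delta$. This proves (c). ∎

### 4.3 Lower bounds

#### 4.3.1 The hard priors

A *bump problem* has a scale $s>0$, a domain split into $N$ regions, and independent standard normal variables $\xi_1,\dots,\xi_N$. On region $i$,

$$f(x)=s\,a(x)\,\xi_i+h(x),$$

where $a(x)\in[0,1]$ and $h(x)\le0$ are known. Each region contains a point with $a=1$ and $h=0$. Thus $f\le s(\xi_i)_+$ on region $i$, and $\sup f\ge s\max_i\xi_i$.

To embed such a problem in our class, split $[0,1]^D$ into $N=\ell^D$ equal cubes with centres $c_i$. Let $\xi_0$ be a further independent standard normal variable. On cube $i$, set

$$\theta(x)=\tfrac\pi2\big(1-2\ell\|x-c_i\|_\infty\big),\qquad f(x)=s\big(\xi_i\sin\theta(x)+\xi_0\cos\theta(x)\big).\tag{13}$$

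The angle $\theta$ vanishes on the boundaries of the cubes. Hence $f$ is a continuous centred GP with constant variance $s^2$.

Within one cube, the correlation is $\cos(\theta(x)-\theta(y))$, and $|\theta(x)-\theta(y)|\le\pi\ell\|x-y\|_\infty$. Across cubes, it is $\cos\theta(x)\cos\theta(y)\ge\cos(\theta(x)+\theta(y))$. In that case $\theta(x)+\theta(y)\le\pi\ell\|x-y\|_\infty$, because the segment from $x$ to $y$ meets both boundaries. All correlations are non-negative, so

$$\operatorname{Var}(f(x)-f(y))\le s^2\min\big\{2,\ \pi^2\ell^2\|x-y\|_\infty^2\big\}\le\pi^2s^2\ell^\alpha\|x-y\|_\infty^\alpha .$$

Condition (1) therefore holds with $s=N^{-1/p}/\pi$.

Reveal $\xi_0$ to the policy. With probability $1/2$ we have $\xi_0\le0$, and the policy then faces a bump problem. Lower bounds for bump problems thus transfer to our class at the cost of a factor $2$.

#### 4.3.2 Exact evaluations

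**Lemma 10.** In a bump problem with $\sigma=0$ and $N\ge2T$, every policy has

$$\mathbb Er_T\ge\frac{s\log(N/T)}{10\,(1+\sqrt{2\log N})}.$$

*Proof.* Reveal $\xi_i$ whenever region $i$ is evaluated. At the end, reveal further variables until exactly $T$ are known. The revealed values are independent standard normals. The other $N-T$ values are also independent standard normals, independent of the revealed ones.

Define $0\le z<z'$ by $\bar\Phi(z)=1/(2T)$ and $\bar\Phi(z')=1/(2N)$. All revealed values are at most $z$ with probability at least $1/2$. Some other value exceeds $z'$ with probability at least $1-e^{-1/4}\ge1/5$. Hence $\mathbb Er_T\ge s(z'-z)/10$. By (6),

$$\log\frac NT=\int_z^{z'}\frac{\varphi}{\bar\Phi}\le(z'-z)(1+z'),\qquad z'\le\sqrt{2\log N}.\qquad∎$$

#### 4.3.3 Noisy evaluations

Let $\eta=10^{-5}$ and define $u$ by $\bar\Phi(u)=1/N$. Then $u\le\sqrt{2\log N}$, and $u/\sqrt{2\log N}\to1$ as $N\to\infty$. Let

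$$F=\big\{\max_i\xi_i\ge u/2,\ \ \max_i|\xi_i|\le2u\big\}.$$

**Lemma 11.** In a bump problem with $\sigma>0$ and $N\ge N_0$, every policy satisfies the following.

**(a)** If $T\le\eta^2N\sigma^2/(su)^2$, then $\mathbb Er_T\ge s/(2u)$.

**(b)** If $T\ge N\sigma^2/s^2$, then $\mathbb E[R_T\mathbf 1_F]\ge\eta^2N\sigma^2/(2su)$.

*Proof.* Put $n=\eta\sigma^2/(su)^2$. Let $E_i$ be the event that region $i$ is evaluated more than $n$ times or contains $\hat x$. Call region $i$ *high* if $\xi_i\ge u-1/u$. By (6), a given region is high with probability at most $e^2/N$.

Let $S$ be the number of evaluations in regions with $\xi_i\le0$. Suppose first that

$$\mathbb E[S\mathbf 1_F]\le\eta Nn.\tag{14}$$

Fix all variables except $\xi_i$. We compare a value of $\xi_i$ in $I=[u-1/u,2u]$ with a value in $[-1,0]$. The event $E_i$ is decided by the time the policy asks for evaluation number $\lfloor n\rfloor+1$ in region $i$, or finishes. Up to that time, the Kullback–Leibler divergence between the two histories is at most

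$$n\,s^2(3u)^2/(2\sigma^2)=9\eta/2.$$

By Pinsker's inequality, the two probabilities of $E_i$ differ by at most $\frac32\sqrt\eta$.

Let $F_i$ be the event $F$ defined using only the variables other than $\xi_i$. We average the comparison, using $\mathbb P(-1\le\xi_i\le0)\ge1/3$ and $F_i\cap\{-1\le\xi_i\le0\}\subset F$. This gives

$$\mathbb P(E_i,\ \xi_i\in I,\ F_i)\le\frac{e^2}N\Big(3\,\mathbb P(E_i,\ \xi_i\le0,\ F)+\tfrac32\sqrt\eta\Big).$$

At most $1+S/n$ regions satisfy both $E_i$ and $\xi_i\le0$. By (14),

$$\sum_i\mathbb P(E_i,\ \xi_i\in I,\ F_i)\le e^2\Big(\frac3N+3\eta+\tfrac32\sqrt\eta\Big)\le0.1 .$$

Now consider the event that the largest $\xi_i$ is at least $u$, the second largest is at least $u/2$, and all $|\xi_i|\le2u$. It implies $F$ and every $F_i$. Its probability tends to $1-1/e$, because $N\bar\Phi(u/2)\to\infty$ and $N\bar\Phi(2u)\to0$. It is therefore at least $0.6$ for $N\ge N_0$.

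Under (14), it follows that with probability at least $1/2$:

$$F\text{ holds},\qquad\max_i\xi_i\ge u,\qquad E_i\text{ fails for every high region}.\tag{15}$$

On this event, every point outside the high regions has regret at least $s/u$.

(a) Here $S\le T\le\eta Nn$, so (14) holds. On the event (15), $\hat x$ lies outside the high regions, which gives the claim.

(b) On $F$, each evaluation counted by $S$ has regret at least $su/2$. If (14) fails, then $\mathbb E[R_T\mathbf 1_F]\ge\eta Nn\,su/2$, which is the claimed bound.

Suppose that (14) holds. By Markov's inequality, there are more than $30$ high regions with probability at most $1/4$. With probability at least $1/4$, therefore, (15) holds and the high regions receive at most $30n\le T/2$ evaluations. Hence

$$\mathbb E[R_T\mathbf 1_F]\ge\frac{Ts}{8u}\ge\frac{N\sigma^2}{8su}.\qquad∎$$

### 4.4 Final bounds

#### 4.4.1 Proof of Theorem 1

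*Upper bound.* Let $C_0$ be a large universal constant.

If $\log T<C_0p$, take the grid with $\ell=\lfloor T^{1/D}\rfloor$ cubes per side, and evaluate a maximiser of the mean in each cube. The regret is at most the largest oscillation of the centred process in a cube. Since $\ell^{-\alpha/2}\le2T^{-1/p}$, inequality (5) bounds its expectation by $CT^{-1/p}\sqrt p$. This is the claimed order in this range.

If $\log T\ge C_0p$, take $\ell=\lfloor(T/2)^{1/D}\rfloor$ and $N=\ell^D$. Then $4^{-p}T\le N\le T/2$. For $C_0$ large enough, Lemma 4 applies and $\log N\ge\frac12\log T$. Since $\log(4B)\le4p$, Proposition 8 and (7) give

$$\mathbb Er_T\le\frac{Cp\,\omega}{\log N}\le\frac{Cp\,T^{-1/p}}{\sqrt{\log T}}.$$

*Lower bound.* Use (13) with $\ell=\lceil e^{2/\alpha}T^{1/D}\rceil$. Then $e^pT\le N\le(2e)^pT$. It follows that

$$s\ge cT^{-1/p},\qquad\log(N/T)\ge p,\qquad\log N\le\log T+2p .$$

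Lemma 10 gives the result. ∎

#### 4.4.2 Proof of Theorem 2

In this proof, constants may depend on $D$, $\alpha$ and $\sigma$. In particular, $B$ is a constant, and $N=\ell^D$ can be chosen within a constant factor of any large target. In Lemma 4,

$$\omega\asymp N^{-1/p}\sqrt{\log N},\qquad\Delta\asymp\sqrt{\log N},\qquad k_0=O(\log N).$$

*Simple regret.* Take $N\asymp(T\log T)^{p/(p+2)}$ with a small enough constant. The bound of Proposition 9(a), which is of order $N^{1+2/p}/\log N$, is then at most $T$.

If Algorithm 2 has not finished by time $T$, recommend any evaluated leaf. This adds at most $\Delta(k_0+J)e^{-\sqrt N/4}=o(\omega/\log N)$ to the expected regret. By Proposition 9(b) and (7),

$$\mathbb Er_T=O\Big(\frac\omega{\log N}\Big)=O\Big(\frac{(T\log T)^{-1/(p+2)}}{\sqrt{\log T}}\Big).$$

For the lower bound, use (13) with $N$ of the same order and a large enough constant. Lemma 11(a) then applies, and $s/u$ has the matching order.

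*Cumulative regret.* Take $N\asymp T^{p/(p+2)}$. The first two terms in Proposition 9(c) are both of order $T^{(p+1)/(p+2)}/\sqrt{\log T}$, and the third is of lower order. Applying (7) to each $x_t$ gives the upper bound.

For the lower bound, use (13) with $N$ of the same order and a small enough constant, so that $T\ge N\sigma^2/s^2$. Lemma 11(b) gives a regret of order at least $N^{1+1/p}/\sqrt{\log N}$, which matches. ∎

## 5 Discussion

We apply the tree bounds to finitely many arms, compare our policies with non-adaptive search, and conclude.

### 5.1 Finitely many arms

Over all priors on $[0,1]^K$, the worst Bayesian regret is of order $\sqrt{KT}$ (Bubeck and Liu, 2013; see Lattimore and Szepesvári, 2020, for Gaussian noise). The usual hard prior raises one random arm above a common level. Each arm then wins rarely but by the full gap, which Lemma 5 rules out for log-concave priors.

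**Proof of Theorem 3.** For the upper bound, let every partition consist of the $K$ singletons. This is a smooth tree problem with $N=K$, $B=1$, $\Delta=1$ and any $\omega\in(0,1]$. Since $k_0\le3/\omega$, Proposition 9(c) gives

$$\mathbb ER_T\le C\Big(\frac{T\omega}{\log K}+\frac K\omega\Big).$$

Taking $\omega=\sqrt{K\log K/T}$ gives the claim.

For the lower bound, take $N=K$ and $s=\sqrt{K/T}$. Give arm $i$ the mean $\frac12+s\xi_i$, and condition on $\max_i|\xi_i|\le2u$. This prior is log-concave. It is supported on $[0,1]^K$, because $T\ge32K\log K$ implies $2us\le\frac12$. The conditioning event contains $F$, so Lemma 11(b) shows that the Bayesian regret is at least

$$\frac{\eta^2K}{2su}\ge c\sqrt{KT/\log K}.\qquad∎$$

As $K$ grows, no log-concave prior is therefore least favourable for the bandit problem, even up to a constant factor.

### 5.2 Non-adaptive search

On the process (13), a grid placed at the corners of the cubes observes only $s\xi_0$, and its regret is of order $s\sqrt{\log N}$. The factor $\sqrt{\log T}$ in the earlier upper bound is thus a real cost of grid search.

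Choosing a better fixed design does not suffice either. Brownian motion belongs to our class with $p=2$, and every non-adaptive design has expected error at least of order $T^{-1/2}$ on it (Ritter, 1990). The rate $(T\log T)^{-1/2}$ of Theorem 1 therefore requires adaptivity.

### 5.3 Conclusion and future work

We have obtained matching upper and lower bounds for GP bandits with Hölder kernels, including the logarithmic factors. For exact evaluations, the bounds are also tight in the dimension and the Hölder exponent. No quantitative smoothness of the prior mean is needed.

Our results concern the number of evaluations. The policies use the horizon and exact posterior probabilities, and we have not analysed the cost of approximating these probabilities. It remains to determine the dependence on $D$ in Theorem 2, and whether a standard acquisition rule such as expected improvement attains the rate of Theorem 1.
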